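# Exact Logarithmic Market Scoring Rules via Deferred Initial Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic market scoring rules are uniquely modular, but from a uniform start their prices are #P-hard. We let the market maker settle its initial report gradually, in response to requests, and require that with high probability all its quotes be exact for one such report. Subset bets on rankings of $N$ candidates can then be priced in randomized polynomial time, for a subsidy of $O(bN^2\log N)$ at liquidity $b$. An efficiently checkable betting language that includes its base events can be so priced, with polynomial subsidy, if and only if it has a robust identity test. With an NP oracle, every such language can be, at almost no extra subsidy.

## Introduction

As an economic mechanism, the logarithmic market scoring rule handles combinations very well. Its subsidy grows only with the logarithm of the number of outcomes. With three or more outcomes, it is also the one market scoring rule under which a conditional bet never moves the price of its condition (Hanson, 2002). As an algorithm, it seems to handle combinations badly. Hanson left open how to contain its computational costs, and its prices were later shown to be #P-hard, even if traders bet only on where single candidates finish in a ranking, or only on pairs of binary events (Chen, Fortnow, Lambert, Pennock, & Wortman, 2008).

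There have been three main responses. One is to restrict the bets until the required sums are easy (Chen, Goel, & Pennock, 2008; Pennock & Xia, 2011; Hossain, Wang, & Yu, 2024). Another is to use a different rule, based on convex optimization (Abernethy, Chen, & Vaughan, 2013), or on small linked markets (Dudík, Lahaie, & Pennock, 2012; Moshrefi, Rana, & Viswanath, 2026), perhaps reconciled by an integer program solver (Kroer, Dudík, Lahaie, & Balakrishnan, 2016). Such rules give up the guarantee of modularity. A third is to approximate the prices (Xia & Pennock, 2011), as can be done for rankings by approximating permanents (Jerrum, Sinclair, & Vigoda, 2004). But separately estimated prices need not agree with any one probability distribution, and a small inconsistency may be exploited many times.

Hanson's uniqueness theorem, however, leaves something free. His logarithmic rule has an arbitrary constant for each outcome, and his market starts from an arbitrary initial report. Modularity holds for every such report, whereas the hardness proofs use the uniform one. Furthermore, traders never see this report, which has exponentially many entries. They see only the quotes they ask for. So must the market maker know its own initial report? And how hard is the rule to run if it need not?

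We study market makers that *defer* this report. Each quote is final and exact, and with high probability the entire history of quotes is that of a true logarithmic rule. Which initial report that rule had is settled only gradually, and may depend on the requests made.

Deferral removes the need for exact counting. Subset bets on rankings can be priced in randomized polynomial time, with an initial report close to uniform in total variation, though our subsidy bound exceeds the usual one by a factor of order $N$. More generally, for efficiently checkable languages that include their base events, we determine exactly when polynomial time and polynomial subsidy can be had together. What is needed is a way to tell, very roughly, how far a linear combination of exponentiated payoffs is from zero. An NP oracle suffices for all such languages, and then the initial report can match the uniform one to within a factor $1\pm\varepsilon$ at every outcome. For bets on Boolean formulas, we show that no single fixed report allows this unless the polynomial hierarchy collapses.

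For example, imagine a race among fifty horses. Someone bets that the first horse wins, given that it finishes in the top three. The quoted chance of its finishing in the top three then stays exactly where it was, as does the chance that the second horse comes last given that the first wins. If the bet is later reversed, the old quotes return. No sequence of trades yields a sure profit. Yet the market maker never computes a permanent.

Asking for exact answers to a nearby problem is the idea of backward error analysis (Wilkinson, 1963). Here one nearby problem must serve for an unlimited adaptive sequence of questions. Our construction also borrows determinant doubling from barycentric spanners (Awerbuch & Kleinberg, 2008), and well-conditioned bases from $\ell_1$ sampling (Clarkson, 2005). It uses random weights to isolate outcomes (Mulmuley, Vazirani, & Vazirani, 1987), analyzed by a shifting argument (Kalai & Vempala, 2005; Ta-Shma, 2015). It then finds those outcomes using randomly signed determinants (Godsil & Gutman, 1981) and a search for large coefficients (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993).

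After reviewing logarithmic rules, we define deferred ones, and then consider what they cost and where they fail.

## Logarithmic Rules

Consider a market with $N$ base variables, each having $V\ge2$ values, and a set $\Omega\subseteq\{1,\dots,V\}^N$ of possible outcomes $\omega$. Traders can bet on certain named events, which include every base event $\omega_n=v$. A *betting language* is a family of such markets in which membership in $\Omega$, and in any named event, can be checked in polynomial time. Each market has a description of length $M\ge N,V$, which includes one member of $\Omega$.

In *subset betting*, for example, $\Omega$ is the set of rankings of $N$ candidates. The events say that a given candidate takes one of a given set of places, or that a given place goes to one of a given set of candidates.

To allow exact arithmetic, let amounts of assets have the form $b\log\lambda$, where $\lambda$ is a positive rational and $b$ is the liquidity parameter. If traders together hold $b\log\lambda_j$ units of "Pays \$1 if $A_j$" for each $j$, they are owed $b\log f(\omega)$, where

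$$f(\omega)=\prod_j\lambda_j^{1_{A_j}(\omega)}.$$

We call such an $f$ a *position*. For any measure $w$ on $\Omega$, write $w(f)=\sum_\omega w(\omega)f(\omega)$. At position $f$, the logarithmic rule with initial report $\pi$ has current report $\pi(\omega)f(\omega)/\pi(f)$. Its charge for moving to $f'$, and its price for an event $A$, are

$$b\log\frac{\pi(f')}{\pi(f)}\qquad\text{and}\qquad\frac{\pi(2^{1_A}f)}{\pi(f)}-1.\tag{1}$$

So to run the rule one needs only the numbers $\pi(f)$. The sponsor's loss at outcome $\omega$ is $b\log(f(\omega)/\pi(f))$, which is at most $b\log(1/\pi(\omega))$.

A *combination* is a rational linear combination of positions, written out as a list. A product of two combinations is a combination. If $J(\omega)$ counts how many of $k$ named events hold, then every rational-valued function of $J$ is a combination, found by interpolation from the positions $\lambda^J$ for $\lambda=1,\dots,k+1$. In particular, the numbers $\pi(f)$ also give prices for conjunctions, and hence conditional prices.

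## Deferred Initial Reports

Let a randomized algorithm be given a market and a failure probability $\beta$. It is then shown positions $f_1,f_2,\dots$, and must answer each $f_t$ with a rational $a_t$ before seeing the next. These answers replace the numbers $\pi(f)$ in equation 1.

We call the algorithm a *deferred logarithmic rule with subsidy $bR$* if, for every strategy of choosing positions in light of earlier answers, with probability at least $1-\beta$ there is one probability distribution $\pi$ on $\Omega$ such that

$$a_t=\pi(f_t)\quad\text{and}\quad\max_\omega f_t(\omega)\le e^Ra_t\qquad\text{for all }t.\tag{2}$$

The second condition bounds the loss by $bR$, and holds whenever $\pi\ge e^{-R}$ everywhere. There is no limit on the number of requests, and $R$ may not depend on it.

The rule is *efficient* if answer $t$ takes time polynomial in $M$, in $\log(1/\beta)$, and in the total length of $f_1,\dots,f_t$. Where a rational accuracy $\varepsilon\in(0,1/2]$ appears, the time is also polynomial in $1/\varepsilon$. Algorithms may flip coins with rational biases.

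When equation 2 holds, everything traders observe is also a history of an ordinary logarithmic rule. So charges along that history are path independent, no trades yield a sure profit, and Hanson's modularity theorem holds exactly. That is, a bet on $A$ given $B$ leaves unchanged the quotes for $p(B)$, $p(C|AB)$, $p(C|\bar AB)$, and $p(C|\bar B)$. What is given up is agreement between different histories. Had traders asked different questions, they might have faced a different $\pi$.

It is not enough to estimate each $\pi(f)$ and remember the answers. After quoting $\lambda^J$ for $k+1$ values of $\lambda$, a market maker has committed itself to a probability for each value of $J$. Tiny errors in the quotes can make one of these negative, and later traders can find out. The market maker must therefore keep control of every combination of past positions, however much cancellation it involves.

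## Costs of Deferred Rules

For rankings, such control can be had in polynomial time (all proofs are in the Appendix).

**Theorem 1** *Subset betting on $N$ candidates has an efficient deferred logarithmic rule with subsidy $O(b(N^2\log N+\log(1/\varepsilon)))$, whose initial report is within total variation distance $\varepsilon$ of uniform.*

In this construction, the probability is split into an explicit list of weighted outcomes and an implicit *reserve*, which is positive everywhere. A new request may reveal a combination whose value under the reserve cannot be estimated by sampling. The market maker then shrinks the reserve until it can be. It moves the released probability to the explicit list, in a way that nearly preserves all earlier answers, and a linear program removes the remaining error. A potential function shows that the reserve stays above a fixed floor, however often this happens.

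Rankings enter this argument at only one point. Say that a language has a *size test* if a randomized polynomial time algorithm, given a combination $h$, returns with probability at least $3/4$ a number within a factor $2^\kappa$ of

$$\|h\|=\max_{\omega\in\Omega}|h(\omega)|.$$

Here $\kappa\ge1$ is an integer given by a polynomial in $M$, and does not depend on $h$. A size test is a robust identity test. It must recognize when $h$ vanishes on $\Omega$, but may otherwise be wrong by an exponential factor.

**Theorem 2** *A betting language has an efficient deferred logarithmic rule with $R$ polynomial in $M$ if and only if it has a size test. Given a size test, one can have $R=O(\kappa N^2\log V+\log(1/\varepsilon))$, with an initial report within total variation distance $\varepsilon$ of any given distribution $\pi_0$ on $\Omega$ that can be sampled in polynomial time.*

Closeness in total variation ensures that opening prices reflect the sponsor's beliefs $\pi_0$. It does not ensure that, after large trades, prices remain near those of the rule started at $\pi_0$. A sponsor with a satisfiability solver can have this as well.

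**Theorem 3** *In any betting language, let $\pi_0$ be proportional to positive integer weights computable in polynomial time. Given an NP oracle, there is an efficient deferred logarithmic rule whose initial report satisfies $(1-\varepsilon)\pi_0\le\pi\le(1+\varepsilon)\pi_0$.*

Every price at every position is then within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the intended one, and the worst case loss rises by at most $b\log(1/(1-\varepsilon))$. Thus Hanson's bound on the subsidy for combinations survives almost intact, together with exact modularity, using only an NP oracle.

## Limits of Deferred Rules

One might hope to avoid deferral by choosing one convenient initial report in advance. For bets on Boolean formulas, no diffuse report will do.

**Theorem 4** *For each $N$, fix any distribution $\pi_N$ on $N$ binary variables that gives no outcome probability above $2^{-N/2}$. Exactly computing the opening prices of Boolean formulas under $\pi_N$ is #P-hard under randomized reductions.*

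The polynomial hierarchy lies in $\mathrm P^{\#\mathrm P}$ (Toda, 1991). So unless that hierarchy collapses, Theorem 3 fails for this language and uniform $\pi_0$ if $\pi$ must be a single fixed distribution.

Theorem 2 also gives lower bounds that hold for all initial reports, deferred or not.

**Corollary** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no efficient deferred logarithmic rule with polynomial $R$ for (a) bets on disjunctions of two binary base events, or (b) bets on single binary base events, when $\Omega$ is defined by a list of implications of the form "if this variable is true, so is that one."*

In case (b), the coherent prices are described by one inequality per implication, together with the bounds zero and one (Stanley, 1986). Convex optimization thus gives an efficient market maker with bounded loss and no arbitrage (Abernethy et al., 2013). It does so for subset betting as well. The logarithmic rule separates these two languages. For rankings its hardness can be removed by deferral, while for implications it cannot.

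## Conclusion

The logarithmic rule owes its modularity to the way it updates a report, and not to the report it starts from. A market maker that leaves this starting report unsettled can follow the rule exactly without counting exactly. If a polynomial subsidy is acceptable, what it needs is precisely a size test, and for rankings determinants suffice.

Some questions remain. We do not know if the subsidy for rankings can be cut from order $bN^2\log N$ to the usual order $bN\log N$, or if some fixed report would serve for rankings. Our running times, though polynomial, are large. And while the loss bounds hold against every trading strategy, we have not studied how strategic traders would use their influence over the deferred report.

## Appendix

We first show how to run a market from a reserve, and then how to build reserves. All measures are nonnegative. A measure is *explicit* if it is given as a list of outcomes with rational weights.

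### Running a Market from a Reserve

An *envelope* is a list of combinations $g_1,\dots,g_k$, which we identify with the function $G=1+\sum_j|g_j|$. Write $G_j$ for the envelope formed by the first $j$ terms, so that $G_0=1$. An envelope *extends* each of its initial segments, including itself.

Given combinations $h_1,\dots,h_d$, a *$\theta$-copy* of a measure $w$ is an explicit measure $\hat w$ such that

$$|\hat w(h)-w(h)|\le\theta\quad\text{and}\quad\big|\hat w(|h|)-w(|h|)\big|\le\theta$$

for all $h=\sum_ic_ih_i$ with $\max_i|c_i|\le1$.

Suppose a measure $w_G$ is assigned to each envelope. Call $G$ *affordable* if $\sum_jw_{G_{j-1}}(|g_j|)\le\varepsilon$. The assignment is a *reserve with floor $\delta$* if the following hold.

(i) The measure $w_1$ has total mass one, and $w_{G'}\le w_G$ whenever $G'$ extends $G$.

(ii) If $G$ is affordable, then $w_G\ge\delta$ everywhere and $w_G(G)\le2$.

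(iii) Given an affordable $G'$ extending $G$, and combinations with $\sum_i|h_i|\le G$, one can compute $\theta$-copies of $w_G$ and of $w_G-w_{G'}$. With failure probability $\beta'$, this takes time polynomial in the input length, $1/\varepsilon$, $1/\theta$, and $\log(1/\beta')$.

**Lemma 1** *Suppose there is a reserve with $\log(1/\delta)$ polynomial in $M$ and $\log(1/\varepsilon)$, and a randomized polynomial time test of whether a combination vanishes on $\Omega$. Then there is an efficient deferred logarithmic rule with $e^{-R}=(1-\varepsilon)\delta$, whose initial report satisfies*

$$(1-\varepsilon)(\nu+w_G)\le\pi\le(1+\varepsilon)(\nu+w_G).$$

*Here $G$ is affordable, and $\nu$ is a sum of the copies of differences supplied by (iii).*

*Proof.* Each randomized subroutine call uses fresh coins, and the $j$th is given failure probability $\beta/(j(j+1))$. So with probability at least $1-\beta$ all calls succeed, which we now assume. Runs that exceed the time bound proved below can be cut off.

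Let $H$ be the space of functions on $\Omega$ spanned by $1$ and the positions seen so far, and let $d$ be its dimension. The answers will define a linear functional $\ell$ on $H$, with $\ell(1)=1$ and $\ell(f_t)=a_t$. Say that a measure $m$ *fits within $r$* on $H$ if

$$|\ell(h)-m(h)|\le r\,m(|h|)\qquad\text{for all }h\in H.$$

For $r\le1$, the Hahn–Banach theorem, applied to the seminorm $r\,m(|\cdot|)$, shows that this holds if and only if some measure $u$ with $(1-r)m\le u\le(1+r)m$ agrees with $\ell$ on $H$.

We will use the following *transfer rule*. Suppose $m$ fits within $r\le1$, and replacing $m$ by $m'$ changes $m(h)$ and $m(|h|)$ by at most $\eta\,m(|h|)$ for every $h\in H$, where $\eta\le1/2$. Then $m'$ fits within $(r+\eta)/(1-\eta)\le r+4\eta$.

The algorithm keeps an affordable envelope $G$, a basis $h_1,\dots,h_d$ of $H$, and a number $\gamma>0$, such that for all $c$,

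$$\sum_i|h_i|\le G\qquad\text{and}\qquad w_G\Big(\Big|\sum_ic_ih_i\Big|\Big)\ge\gamma\max_i|c_i|.\tag{3}$$

It keeps an explicit measure $\nu$ such that $m=\nu+w_G$ fits within $r=\varepsilon(1-1/d)$. It also keeps a list $S$ of outcomes on which no nonzero member of $H$ vanishes identically. Initially $d$, $G$, $h_1$, and $\gamma$ all equal one, $\nu=0$, and $S$ holds the given outcome. A new position $f$ is handled in four steps.

*Step 1: Check whether the answer is forced.* At most one $h\in H$ agrees with $f$ on $S$. Look for it by linear algebra, and test whether $f-h$ vanishes on $\Omega$. If so, answer $\ell(h)$ and stop. Otherwise $f\notin H$, and we let $H'$ be the span of $H$ and $f$.

*Step 2: Extend the basis.* Allow the $k$th term ever added to the envelope a cost of $\varepsilon_k=\varepsilon/(k(k+1))$. These allowances sum to $\varepsilon$, so the envelope will stay affordable. Within this step, $G$ denotes the growing envelope and $k$ the index of its next term.

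Let $U=\prod_j\max(1,\lambda_j)$, which bounds $f$. Let $s$ be the largest power of two with $sU\le\varepsilon_k$. Add $sf$ to both the basis and the envelope. By (i), this costs at most $\varepsilon_k$. Then repeat the following.

Set $\theta=\varepsilon_k/8$, and compute a $\theta$-copy $\hat w$ of $w_G$ for the current basis. Minimize $\hat w(|\sum_jc_jh_j|)$ subject to $\max_j|c_j|=1$. By symmetry this takes one linear program for each choice of an index $i$ with $c_i=1$.

- If the minimum is at least $2\theta$, leave the loop. Equation 3 now holds with $\gamma'=\theta$.
- Otherwise the minimizing $h$ has $w_G(|h|)<3\theta$. Round its coefficients to multiples of the largest power of two not above $\theta/2$, which keeps $c_i=1$. This changes $h$ by at most $\theta G/2$ pointwise, so by (ii) the rounded $h$ has $w_G(|2h|)\le8\theta=\varepsilon_k$. Replace $h_i$ by $2h$, and add $2h$ to the envelope.

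These changes preserve $\sum_i|h_i|\le G$.

To bound their number, consider any moment at which the basis has $e$ elements, $D$ replacements have been made since the market opened, and the positions seen have total length $L$. Let $F_1=1,F_2,\dots,F_e$ be the positions that introduced the $e$ dimensions. Choose outcomes $\omega^1,\dots,\omega^e$ with $\det[F_i(\omega^j)]\ne0$. Clearing denominators shows that this determinant has absolute value at least $2^{-L}$.

Now $\det[h_i(\omega^j)]$ equals this determinant times all the scale factors $s$, times $2^D$. The product of the bounds $U$ is at most $2^L$, and every index $k$ used is at most $e+D$. Also $|h_i|\le G\le2/\delta$ by (ii). Hence

$$2^{D-2L}\left(\frac{\varepsilon}{4(e+D)^2}\right)^e\le e!\,(2/\delta)^e.$$

So $D$ is polynomially bounded, the loop ends, and $1/\theta$ and $1/\gamma'$ are polynomially bounded. We store basis elements and envelope terms by their coefficients on the $F_i$. These coefficients are dyadic, and each replacement lengthens them by only $O(\log(e/\theta))$ bits.

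From here on, $G$ is the old envelope and $G'$ the new one.

*Step 3: Release probability from the reserve.* Let $\eta=\varepsilon/(12d(d+1))$. Compute an $\eta\gamma$-copy of $w_G-w_{G'}$ for the *old* basis, and add it to $\nu$ to get $\nu'$. Put $m'=\nu'+w_{G'}$.

Then $m'-m$ is just the error of this copy. By equation 3, for $h\in H$ its effect on $m(h)$ and $m(|h|)$ is at most $\eta\,w_G(|h|)\le\eta\,m(|h|)$. So $m'$ fits within $r+4\eta$ on $H$. The copy may badly misjudge the new position $f$, but no answer about $f$ has yet been given.

*Step 4: Answer.* Compute an $(\eta\gamma'/2)$-copy of $w_{G'}$ for the *new* basis, and add it to $\nu'$ to form a temporary explicit measure $\hat m$. For $h\in H'$, the measures $\hat m$ and $m'$ differ on $h$ and on $|h|$ by at most

$$\tfrac12\eta\,m'(|h|)\le\eta\,\hat m(|h|).$$

So $\hat m$ fits within $r+8\eta$ on $H$. By linear programming, find a measure $u$ that agrees with $\ell$ on $H$ and satisfies $|u-\hat m|\le(r+8\eta)\hat m$ pointwise. Answer $u(f)$.

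This extends $\ell$ to $H'$, where $u$ shows that $\hat m$ still fits within $r+8\eta$. Transferring back, $m'$ fits on $H'$ within

$$r+12\eta=\varepsilon(1-1/(d+1)).$$

Since $\hat m(|h|)>0$ for all nonzero $h\in H'$, the support of $\hat m$ can serve as the new $S$. All the invariants are thus restored.

We must also check that the answers stay short. The bases, envelopes, and copies are computed without using earlier answers, and have polynomial length. Earlier answers enter the last linear program only as the right-hand sides of the equations $u(F_i)=\ell(F_i)$. Take $u$ to be a vertex solution. By Cramer's rule, each round then multiplies a common denominator of the answers by an integer whose length is polynomial and does not depend on those answers. The same is true of forced answers. Since also $0<a_t\le\max f_t$, all answers have polynomial length.

Finally, $H$ can grow only finitely often. Its final measure $\nu+w_G$ fits within $\varepsilon$, which gives one $\pi$ that obeys the stated bounds and agrees with every answer. It has mass $\ell(1)=1$, and is at least $(1-\varepsilon)\delta$ everywhere. QED.

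### Building a Reserve

Fix an integer $\sigma\ge2$, polynomial in $M$, and let $\rho=1-1/\sigma$. Let the $\xi_{nv}$ be independent nonnegative integers with $\Pr(\xi_{nv}\ge j)=\rho^j$. Define

$$\mu_\xi(\omega)=\prod_n2^{\xi_{n\omega_n}},$$

which we regard both as a measure on $\Omega$ and as a position.

A *listing routine* takes a combination $h$, an accuracy $\theta$, and $\xi$, and returns a list $S\subseteq\Omega$. It runs in time polynomial in $M$, the length of $h$, $1/\theta$, and $\max\xi_{nv}$. For each $h$, with probability at least $1-\theta$ over $\xi$ and its own coins, it must achieve

$$\mu_\xi(|h|1_S)\ge(1-\theta)\,\mu_\xi(|h|).$$

**Lemma 2** *Given a listing routine, and a distribution $\pi_0$ on $\Omega$ that can be sampled in polynomial time, there is an efficient deferred logarithmic rule with $R=O(\sigma N\log V+\log(1/\varepsilon))$, whose initial report is within total variation distance $3\varepsilon$ of $\pi_0$.*

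*Proof.* Let $\mu$ be a random measure. With probability $1-\varepsilon$ it is a unit mass at an outcome drawn from $\pi_0$, and otherwise it is $\mu_\xi$. Define

$$w_G(\omega)=E\,\frac{\mu(\omega)}{\mu(G)}.$$

Property (i) is immediate, and $w_G(G)=1$.

For the floor, consider the potential $\Psi(G)=E\log(\mu(G)/\mu(1))$. Since $\log(1+x)\le x$, we have $\Psi(G+|g|)-\Psi(G)\le w_G(|g|)$. So every affordable $G$ satisfies

$$\Psi(G)=(1-\varepsilon)\,\pi_0(\log G)+\varepsilon\,E\log\frac{\mu_\xi(G)}{\mu_\xi(1)}\le\varepsilon.\tag{4}$$

Both terms are nonnegative, so $E\log\mu_\xi(G)\le1+E\log\mu_\xi(1)$. From $\Pr(\xi_{nv}>x)\le e^{-x/\sigma}$ we get $E\max_v\xi_{nv}\le\sigma(1+\log V)$. Using $\mu_\xi(\omega)\ge1$ and Jensen's inequality,

$$w_G(\omega)\ge\varepsilon\exp(-E\log\mu_\xi(G))\ge\varepsilon\exp\big(-1-N\log V-\sigma N(1+\log V)\big).$$

Taking this as $\delta$ proves (ii).

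For (iii), let $\zeta=\theta/24$, and perform the following trial. Draw $\mu$. If it is a point mass, let $S$ be its support. Otherwise, abandon the draw if some $\xi_{nv}$ exceeds $\sigma\log(NV/\zeta)$, which has probability at most $\zeta$. If the draw is kept, run the listing routine with accuracy $\zeta/(k+1)$ on each of the terms $1,g_1,\dots,g_k$ of $G'$, and let $S$ be the union of the lists. Form the explicit measures

$$X(\omega)=\frac{\mu(\omega)1_S(\omega)}{\mu(G1_S)},\qquad X'(\omega)=\frac{\mu(\omega)1_S(\omega)}{\mu(G'1_S)},$$

taking both to be zero if the draw was abandoned or $S$ is empty. In every case $0\le X'\le X$ and $X(G)\le1$.

Except with probability $2\zeta$, the set $S$ holds at least a fraction $1-\zeta$ of both $\mu(G)$ and $\mu(G')$. Suppose it does, and let $|\phi|\le G$. Then $X(\phi)$ is the mean of $\phi/G$ under the distribution proportional to $G\mu$, conditioned on $S$. It is therefore within $2\zeta$ of $\mu(\phi)/\mu(G)$. In the exceptional case the error is at most two. Thus $|EX(\phi)-w_G(\phi)|\le6\zeta$, and likewise for $X'$ and $w_{G'}$. So $X$ and $X-X'$ estimate $w_G$ and $w_G-w_{G'}$ with bias at most $\theta/2$.

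For $h=\sum_ic_ih_i$ with $c\in[-1,1]^d$, the values of these two estimators on $h$ and on $|h|$ lie in $[-1,1]$. They are also 1-Lipschitz in $c$ for the maximum norm. Apply Hoeffding's inequality, with error $\theta/4$, at each point of a grid of mesh $\theta/8$. This shows that averages of $O(\theta^{-2}(d\log(2/\theta)+\log(1/\beta')))$ trials are $\theta$-copies, except with probability $\beta'$. This proves (iii).

To test whether $h$ vanishes, run the listing routine repeatedly with accuracy $1/4$, again abandoning large draws, and evaluate $h$ on the lists. If $h\ne0$, each run has at least a constant chance of finding an outcome that shows this. So Lemma 1 applies.

Finally, $\pi\ge(1-\varepsilon)w_G\ge(1-\varepsilon)^2\pi_0/G$. This last measure also lies below $\pi_0$. By equation 4 and $1/G\ge1-\log G$, its mass is at least $(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon$. This gives the total variation bound. QED.

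**Lemma 3** *A language with a size test has a listing routine with $\sigma=8\kappa N$. Subset betting has one with $\sigma=8N$.*

*Proof.* Let $\alpha=1/(2\kappa)$ in the first case and $\alpha=1/2$ in the second, so that $\sigma=4N/\alpha$. Any list serves when $h=0$, so assume otherwise. Let

$$Y=\max_\omega|h(\omega)|\mu_\xi(\omega),\qquad y(\omega)=|h(\omega)|\mu_\xi(\omega)/Y.$$

We first show that a few outcomes hold most of the weight. Fix $\omega$ and an integer $\Delta\ge1$, and consider those $\xi$ for which $y(\omega)>2^{-\Delta}$. Add $\Delta$ to each of the $N$ entries $\xi_{n\omega_n}$. This multiplies the weight of $\omega$ by $2^{N\Delta}$, and that of any other outcome by at most $2^{(N-1)\Delta}$. So $\omega$ becomes the unique maximizer.

This shift is one-to-one, and multiplies probabilities by $\rho^{N\Delta}$. Since at most one outcome is the unique maximizer,

$$\sum_\omega\Pr\big(y(\omega)>2^{-\Delta}\big)\le\rho^{-N\Delta}\le2^{\alpha\Delta/2},$$

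where we used $\rho^N\ge1-\alpha/4\ge2^{-\alpha/2}$. It follows that

$$E\sum_\omega y(\omega)^\alpha\le\sum_{\Delta\ge1}2^{-\alpha(\Delta-1)}2^{\alpha\Delta/2}=\frac{2^{\alpha/2}}{1-2^{-\alpha/2}}\le\frac6\alpha.$$

So except with probability $\theta/2$,

$$\sum_\omega y(\omega)^\alpha\le Q=\frac{12}{\alpha\theta}.\tag{5}$$

Assume equation 5, put $\tau=(\theta/Q)^2$, and call $\omega$ *heavy* if $y(\omega)\ge\tau$. Since $\alpha\le1/2$, the other outcomes contribute at most $\tau^{1/2}Q=\theta$ to $\sum_\omega y(\omega)$, a sum which is at least one. It thus suffices to list all heavy outcomes.

We search through prefixes $(\omega_1,\dots,\omega_j)$ in order of length. At each length, extend each retained prefix in all $V$ ways, give each extension a score, and retain the $W=\lceil2Q/\tau^2\rceil$ best. At the end, discard any sequence not in $\Omega$. This finds every heavy outcome, provided there is a threshold which all prefixes of heavy outcomes reach, and which at most $W$ scored prefixes of each length reach. The algorithm need not know this threshold.

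Given a size test, score a prefix $q$ by testing the combination $h\mu_\xi1_q$, where $1_q$ indicates agreement with $q$. Take medians of repeated tests, so that all scores are correct except with probability $\theta/2$. A prefix of a heavy outcome then scores at least $2^{-\kappa}\tau Y$. Any prefix scoring this much has an extension with $y\ge2^{-2\kappa}\tau$, and so with $y^\alpha\ge\tau/2$. By equation 5, at most $2Q/\tau\le W$ prefixes of each length do so.

In subset betting, each event's indicator is a sum of indicators of base events. So every position has the form $\prod_n\Lambda_{n\omega_n}$ for some matrix $\Lambda$, and we can write

$$h(\omega)\mu_\xi(\omega)=\sum_jc_j\prod_n\Lambda^{(j)}_{n\omega_n}.$$

For independent uniform signs $z_{nv}=\pm1$, let

$$P_q(z)=\sum_{\omega\text{ extending }q}\operatorname{sgn}(\omega)\,h(\omega)\,\mu_\xi(\omega)\prod_nz_{n\omega_n}.$$

This equals $\sum_jc_j\det[\Lambda^{(j)}_{nv}z_{nv}]$, once we zero out, in each row fixed by $q$, the entries that disagree with $q$. It can therefore be computed exactly in polynomial time. The sign products of distinct rankings are orthonormal, so

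$$E_zP_q(z)^2=Y^2\sum_{\omega\text{ extending }q}y(\omega)^2.$$

Also $|P_q(z)|\le QY$ for every $z$, by equation 5. Score $q$ by a sample average of $P_q(z)^2$. By Hoeffding's inequality, polynomially many samples put all scores within $\tau^2Y^2/4$ of their means, except with probability $\theta/2$.

A prefix of a heavy outcome then scores at least $3\tau^2Y^2/4$. Any prefix scoring this much has $\sum y^2\ge\tau^2/2$ over its extensions. By equation 5, at most $2Q/\tau^2\le W$ prefixes of each length do so. QED.

### Proof of Theorem 1

Apply Lemmas 2 and 3 with $V=N$, $\sigma=8N$, uniform $\pi_0$, and $\varepsilon/3$ in place of $\varepsilon$. QED.

### Proof of Theorem 2

Given a size test, apply Lemmas 2 and 3 with $\sigma=8\kappa N$ and $\varepsilon/3$ in place of $\varepsilon$. If no $\pi_0$ is specified, use the point mass at the given outcome.

Conversely, suppose an efficient deferred rule has polynomial $R$, and let $h=\sum_ic_if_i$ be a combination. Let $\omega^*$ maximize $|h|$, and let $J(\omega)$ count the coordinates at which $\omega$ agrees with $\omega^*$. Consider the strategy that first presents all the positions $f_if_j$, receiving answers $a_{ij}$, and then presents $\lambda^J$ for $\lambda=2,3,\dots$.

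Take $\beta=1/4$. With probability at least $3/4$, equation 2 holds for some $\pi$. Then $\lambda^N\le e^R\pi(\lambda^J)$ for all these $\lambda$, and letting $\lambda$ grow gives $\pi(\omega^*)\ge e^{-R}$. Hence

$$e^{-R}\|h\|^2\le\pi(h^2)=\sum_{i,j}c_ic_ja_{ij}\le\|h\|^2.$$

The answers $a_{ij}$ do not depend on later requests. So we can obtain them in polynomial time by running only the first part of the strategy, without knowing $\omega^*$. An approximate square root of this sum is a size test, with $\kappa=O(R+1)$. QED.

### Proof of Theorem 3

We use the following known result (Stockmeyer, 1985; Jerrum, Valiant, & Vazirani, 1986). Take nonnegative integer weights on the strings of a given length, computable in polynomial time and not all zero. With an NP oracle, a randomized algorithm can estimate their sum within a factor $1\pm\zeta$, with any desired exponentially small chance of failure. It can also sample in proportion to them, within total variation distance $\zeta$. Both take time polynomial in the input length and $1/\zeta$.

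Let $w_G=\pi_0$ for every $G$. Then (i) holds. So does (ii), with $\delta=\min\pi_0$, since $\pi_0(G)\le1+\varepsilon$ for affordable $G$. The weights have polynomial length, so $\log(1/\delta)$ is polynomial in $M$.

For (iii), copy the difference $w_G-w_{G'}$ by the zero measure. To copy $w_G$, clear the denominators of $G$, and compute an estimate $Z$ of $\pi_0(G)$ with relative error $\zeta$. In each trial, draw $\omega$ within distance $\zeta$ of the distribution proportional to $G\pi_0$, and let $X$ put mass $Z/G(\omega)$ on it. Then $X(G)\le3$, and $EX(\phi)=\pi_0(\phi)+O(\zeta)$ whenever $|\phi|\le G$. Taking $\zeta$ to be a small multiple of $\theta$, the grid argument of Lemma 2 shows that an average of polynomially many trials is a $\theta$-copy.

The oracle also decides whether a combination vanishes. Lemma 1 now applies relative to the oracle, with $\nu=0$ throughout. QED.

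### Proof of Theorem 4

Let $\phi$ be a formula on $k$ variables, and put $N=6k+8$. Regard outcomes as vectors over the field of two elements, and let $T$ be a uniformly random $k\times N$ matrix over that field.

The leftover hash lemma (Impagliazzo, Levin, & Luby, 1989) bounds the total variation distance from uniform of the distribution of $T\omega$, for $\omega$ drawn from $\pi_N$. Its mean over $T$ is at most

$$\tfrac12\sqrt{2^k\max_\omega\pi_N(\omega)}\le2^{-k-3}.$$

So with probability at least $3/4$, this distance is below $2^{-k-1}$. Parities have formulas of quadratic size, so $\phi(T\omega)$ is a formula of polynomial size. Multiplying its opening price by $2^k$, and rounding to the nearest integer, then gives the number of satisfying assignments of $\phi$. QED.

### Proof of the Corollary

By Theorem 2, it suffices to show that deciding whether a combination is nonzero is NP-hard.

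For (a), let $J$ count how many of a given list of two-literal clauses hold. The indicator of $J\ge j$ is a combination of polynomial length. Deciding whether it is nonzero is the NP-complete problem MAX-2SAT.

For (b), take a graph, with one binary variable for each vertex and each edge, and let each edge imply both of its ends. Multiply the indicator that exactly $k$ vertex variables are true by the indicator that exactly $k(k-1)/2$ edge variables are true. This combination has polynomial length, and is nonzero on $\Omega$ just when the graph has a clique of size $k$. QED.
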